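\documentclass[a4paper]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[numbers]{natbib}
\usepackage{geometry}
\usepackage{booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Js}{\mathcal{J}}
\newcommand{\Nc}{\mathcal{N}_{\mathcal{C}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\lmin}{\lambda_{\min}}

\title{A Short Convergence Proof for the Bayesian Bradley Terry Model\\ under Adaptive Pair Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In comparative judgement, the next pair of items is often chosen using the outcomes seen so far, so the observations are dependent. Jayasinghe, Walton, Rahat, Gray and Wheadon showed that the Bayesian Bradley-Terry posterior is nevertheless consistent, satisfies a Bernstein-von Mises theorem, and contracts at rate $K^{-1/2}$ after $K$ comparisons. We give a short, self-contained proof of their whole theorem. A scalar inequality for the logistic function and one integration by parts show that the posterior score differs from a Gaussian score by a bounded amount on average. A classical rotation argument turns this into an explicit total variation bound. The sampling process enters through a single variance calculation. The proof needs no central limit theorem, no uniform law of large numbers, no splitting of the posterior into a centre and a tail, and no estimate of the normalising constant. It also gives the contraction rate without assuming that the normalised Fisher information converges.
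\end{abstract}

\section{Introduction}

Comparative Judgement (CJ) ranks pieces of work, such as student essays, by repeatedly asking an assessor which of two is better. The Bradley-Terry (BT) model~\cite{bradley} converts these decisions into latent scores, and its Bayesian version also reports how uncertain the scores are. Since assessors have limited time, pairs are often selected adaptively~\cite{pollitt}. It is then important to know that the posterior still finds the true scores.

Jayasinghe et al.~\cite{source} give such a guarantee. Their main theorem states that the posterior is consistent when every pair receives a positive share of the comparisons. When the normalised Fisher information also converges, the posterior satisfies a Bernstein-von Mises (BvM) theorem in total variation and contracts around the maximum likelihood estimator (MLE) at rate $K^{-1/2}$.

Their proof follows the classical asymptotic route, and known convexity methods~\cite{hjort, brunel} can shorten it. Both routes approximate the likelihood near its peak, control the rest of the parameter space by a separate argument, and then normalise. We show that, for this model, one inequality valid on the whole parameter space makes these three steps unnecessary.

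This paper makes the following contributions:
\begin{itemize}
    \item A complete proof of the main theorem of~\cite{source}, under the same assumptions, from three short lemmas. All three are proved here using calculus and basic probability.
    \item An explicit bound on the distance between the posterior and a Gaussian centred at the MLE. The bound is deterministic, so it does not depend on how the pairs were selected.
    \item Two by-products: the contraction rate and the consistency of the posterior mean ranking both hold without a limit for the Fisher information.
\end{itemize}

Section~\ref{sec:background} reviews earlier proofs and the ideas we borrow. Section~\ref{sec:method} sets up the model, and Section~\ref{sec:proof} contains the proof. Section~\ref{sec:discussion} compares it with the earlier routes, and Section~\ref{sec:conclusions} concludes.

\section{Background and Literature Review}\label{sec:background}

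\subsection{Posterior Convergence under Adaptive Sampling}
The proof in~\cite{source} obtains consistency from Kullback-Leibler separation, a uniform martingale law of large numbers and a sieve argument. It then establishes local asymptotic normality (LAN) by the martingale central limit theorem, proves local tightness, and finishes with the argument of~\cite[Chapter~10]{vaart}. He, Liu and Sun~\cite{he} prove posterior concentration in the BT model under a softmax selection policy, using a likelihood gap away from the truth. Du, Nair and Janson~\cite{du} prove BvM theorems for adaptive Gaussian linear models and exponential family bandits, by truncating the posterior to local neighbourhoods.

\subsection{Convexity Methods}
Concavity of the log likelihood has long been used to simplify posterior asymptotics~\cite{crain}. The simplest earlier argument that we know is that of Hjort and Pollard~\cite[Section~4B]{hjort}. They show that the rescaled log likelihood converges to a quadratic uniformly on compact sets. Concavity then gives an integrable envelope, and dominated convergence handles the numerator and the denominator of Bayes' rule. Their statement concerns the posterior mean, and Brunel~\cite[Theorem~2]{brunel} proves a total variation statement along similar lines. Both assume independent and identically distributed data, but the method adapts to our setting. Miller~\cite{miller} gives general sufficient conditions and applies them to logistic regression.

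\subsection{Score Comparison Methods}
Two densities can also be compared through their scores, that is, the gradients of their logarithms. Scores do not involve normalising constants. Weng and Tsai~\cite{weng} use Stein's identity to prove posterior normality, and Huggins et al.~\cite{huggins} bound approximation errors by a distance between scores. Finite sample bounds for the Laplace approximation in general models are given in~\cite{kasprzak, katsevich}.

The closest work to ours is that of Fischer, Gaunt, Reinert and Swan~\cite{fischer}. For exponential families, they use Stein's method to bound the total variation distance by the posterior expectation of a Taylor remainder of the score. This expectation is then handled through posterior moments, or by restricting it to a local set and adding a tail probability. We use the same kind of reduction. Our Lemma~\ref{lem:score} is the Gaussian $L^1$ Poincar\'e inequality, and its proof is the rotation argument of Maurey and Pisier~\cite{pisier}.

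Our Lemma~\ref{lem:linear} also has known ingredients. Bach~\cite{bach2010} analysed logistic regression through the property $|\sigma''|\le\sigma'$ of the logistic function, and in~\cite{bach2014} he bounded the Taylor remainder of the gradient by the excess loss. Inequality~\eqref{eq:likelihood} below is a variant of that bound. The integration by parts that follows it is the equipartition identity of statistical mechanics. What we add is the observation that these two facts fit together: the remainder is dominated by a function whose posterior mean is known exactly. To our knowledge, this has not been used before to prove a BvM theorem.

\section{Methodology}\label{sec:method}

\subsection{Bradley Terry Model}
We follow the notation of~\cite{source}. The scores of the $N\ge2$ items form a vector in
\[
\Cs=\{\theta\in\mathbb{R}^N:\mathbf{1}^\top\theta=0\},
\]
a Euclidean space of dimension $N-1$. All gradients, integrals, eigenvalues and inverses are taken on $\Cs$. Comparison $t$ involves two distinct items $i_t,j_t$, and its outcome $y_t\in\{0,1\}$ equals $1$ if $i_t$ wins. Put $x_t=e_{i_t}-e_{j_t}\in\Cs$, so that $\|x_t\|=\sqrt2$. Let $\sigma(z)=1/(1+e^{-z})$, which satisfies $\sigma'=\sigma(1-\sigma)$. The log likelihood of $K$ comparisons is
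\[
\ell_K(\theta)=\sum_{t=1}^K\bigl[y_t\,x_t^\top\theta-\log(1+e^{x_t^\top\theta})\bigr].
\]
It is concave, with
\[
\nabla\ell_K(\theta)=\sum_{t=1}^K\{y_t-\sigma(x_t^\top\theta)\}\,x_t,
\qquad
\Js_K(\theta):=-\nabla^2\ell_K(\theta)=\sum_{t=1}^K\sigma'(x_t^\top\theta)\,x_tx_t^\top .
\]
We say that the MLE $\hat\theta_K$ exists if $\ell_K$ has a unique maximiser on $\Cs$. Otherwise $\hat\theta_K$ may be given any value, which by Lemma~\ref{lem:mle} does not affect the limits below. We write $H_K=\Js_K(\hat\theta_K)$.

\subsection{Bayesian Bradley Terry Model}
The selection rule does not involve $\theta$, so it cancels in Bayes' rule. Under the prior $\Nc(0,\sigma_0^2I)$, the posterior $\Pi_K$ after $K$ comparisons therefore has density
\[
p_K(\theta)\propto\exp\Bigl\{\ell_K(\theta)-\frac{\|\theta\|^2}{2\sigma_0^2}\Bigr\},
\qquad\text{with}\qquad
\nabla\log p_K(\theta)=\nabla\ell_K(\theta)-\frac{\theta}{\sigma_0^2}.
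\]
For fixed data, $\ell_K\le0$ and $\nabla\ell_K$ is bounded. Hence $p_K$ and $\nabla p_K$ have Gaussian decay, and integration by parts against polynomials produces no boundary terms.

The total variation distance is $\TV(P,Q)=\sup_B|P(B)-Q(B)|$, where $B$ ranges over the Borel subsets of $\Cs$. For densities $p$ and $q$ it equals $\frac12\int|p-q|$.

\section{Convergence of the Bayesian Bradley Terry Model}\label{sec:proof}
Lemma~\ref{lem:score} shows that a density is close to a Gaussian if its score is close to the Gaussian score. Lemma~\ref{lem:linear} shows that the posterior has this property. Both are deterministic. Lemma~\ref{lem:mle} locates the MLE, and it is the only place where the law of the outcomes is used.

\subsection{Assumptions}
These are the hypotheses of the main theorem of~\cite{source}, with the same numbering.
\begin{enumerate}
    \item \textbf{Finite number of items}. Neither $N$ nor the true score vector $\theta^*$ changes with $K$.
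    \item \textbf{Distinct scores}. $\theta_i^*\ne\theta_j^*$ whenever $i\ne j$.
    \item \textbf{Adaptive sampling}. The comparisons are adapted to a filtration $(\mathcal{F}_t)$, the pair $(i_t,j_t)$ is $\mathcal{F}_{t-1}$-measurable, and $P_{\theta^*}(y_t=1\mid\mathcal{F}_{t-1})=\sigma(x_t^\top\theta^*)$.
    \item \textbf{Exact data augmentation}. The Polya-Gamma augmentation used for sampling is exact, so the marginal posterior of $\theta$ is $\Pi_K$.
    \item \textbf{Information growth}. Let $k_{ij}(K)$ count the comparisons of $i$ with $j$ up to time $K$.
    \begin{enumerate}
        \item[5b.] For some $p_{\min}>0$, every pair satisfies $\liminf_{K\to\infty}k_{ij}(K)/K\ge p_{\min}$.
        \item[5c.] $\Js_K(\theta^*)/K$ converges to a matrix $\bar I(\theta^*)$ that is positive definite on $\Cs$.
    \end{enumerate}
    \item \textbf{Gaussian prior}. The prior is $\Nc(0,\sigma_0^2I)$ for a fixed $\sigma_0\in(0,\infty)$.
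    \item \textbf{Identifiability}. Both $\theta$ and $\theta^*$ lie in $\Cs$.
\end{enumerate}

\noindent\textbf{Remark } Assumptions 5b and 5c may hold almost surely or only in probability. From 5b we use only that $P_{\theta^*}\{\min_{i<j}k_{ij}(K)\ge p_{\min}K/2\}\to1$. Assumption 2 is needed only for Corollary~\ref{cor:rank}.

\subsection{Foundation Lemmas}

\begin{lemma}\label{lem:score}
\textup{\textbf{Gaussian score comparison}~\cite{pisier}.}
Let $p$ be a positive, continuously differentiable probability density on $\Cs$. For $a\in\Cs$ and a symmetric positive definite $H$,
\[
\TV\bigl(p,\Nc(a,H^{-1})\bigr)\le\frac{1}{\sqrt{\lmin(H)}}\int\bigl\|\nabla\log p(\theta)+H(\theta-a)\bigr\|\,p(\theta)\,d\theta .
\]
\end{lemma}

\begin{proof}
By translation, take $a=0$. Let $\phi$ be the density of $\Nc(0,H^{-1})$, let $U,V$ be independent with density $\phi$, and put $f=p/\phi$. Then $\Ex f(V)=1$, and the integral in the statement equals $\Ex\|\nabla f(U)\|$.

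The path $W_s=U\sin s+V\cos s$, $0\le s\le\pi/2$, runs from $V$ to $U$. For each $s$, the Gaussian vectors $W_s$ and $W_s'=U\cos s-V\sin s$ are again independent with density $\phi$. Also, $\Ex|v^\top W_s'|\le(v^\top H^{-1}v)^{1/2}\le\|v\|/\sqrt{\lmin(H)}$ for fixed $v\in\Cs$. By Jensen's inequality, and then conditioning on $W_s$,
\[
\int|p-\phi|=\Ex|f(U)-1|\le\Ex|f(U)-f(V)|
\le\int_0^{\pi/2}\Ex\bigl|\nabla f(W_s)^\top W_s'\bigr|\,ds
\le\frac{\pi}{2}\cdot\frac{\Ex\|\nabla f(U)\|}{\sqrt{\lmin(H)}} .
\]
Divide by $2$ and use $\pi/4<1$.
\end{proof}

\begin{lemma}\label{lem:linear}
\textup{\textbf{Near linearity of the posterior score}.}
For any pairs and outcomes for which the MLE exists,
\[
\int\bigl\|\nabla\log p_K(\theta)+H_K(\theta-\hat\theta_K)\bigr\|\,p_K(\theta)\,d\theta
\;\le\;R_K:=2(N-1)+\frac{1+\|\hat\theta_K\|^2}{\sigma_0^2}.
\]
\end{lemma}

\begin{proof}
The map $q\mapsto q(1-q)$ is $1$-Lipschitz on $[0,1]$, and $\sigma$ is increasing. So, for real $b,z$ and $s$ between $0$ and $z$, we have $|\sigma'(b+s)-\sigma'(b)|\le|\sigma(b+z)-\sigma(b)|$. Integrating over $s$ gives
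\begin{equation}\label{eq:scalar}
\bigl|\sigma(b+z)-\sigma(b)-\sigma'(b)z\bigr|\le z\,\{\sigma(b+z)-\sigma(b)\}.
\end{equation}
Put $u=\theta-\hat\theta_K$ and $\delta_t=\sigma(x_t^\top\theta)-\sigma(x_t^\top\hat\theta_K)$. Since $\nabla\ell_K(\hat\theta_K)=0$, we have $\nabla\ell_K(\theta)=-\sum_t\delta_tx_t$. Using $\|x_t\|\le2$ and~\eqref{eq:scalar} with $b=x_t^\top\hat\theta_K$ and $z=x_t^\top u$,
\begin{equation}\label{eq:likelihood}
\|\nabla\ell_K(\theta)+H_Ku\|
\le2\sum_{t=1}^K\bigl|\delta_t-\sigma'(x_t^\top\hat\theta_K)\,x_t^\top u\bigr|
\le2\sum_{t=1}^K\delta_t\,x_t^\top u
=-2u^\top\nabla\ell_K(\theta).
\end{equation}
For the prior, expanding $\|\hat\theta_K\|^2=\|\theta-u\|^2$ shows that $\|\theta\|\le1+\|\theta\|^2\le2u^\top\theta+1+\|\hat\theta_K\|^2$. Divide this by $\sigma_0^2$ and add it to~\eqref{eq:likelihood}. For every $\theta\in\Cs$, we obtain
\begin{equation}\label{eq:pointwise}
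\|\nabla\log p_K(\theta)+H_Ku\|\le-2u^\top\nabla\log p_K(\theta)+\frac{1+\|\hat\theta_K\|^2}{\sigma_0^2}.
\end{equation}
The right side has posterior mean exactly $R_K$, because integration by parts gives
\[
-\int u^\top\nabla p_K(\theta)\,d\theta=\int(\operatorname{div}u)\,p_K(\theta)\,d\theta=N-1. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mle}
\textup{\textbf{Existence and consistency of the MLE}.}
Under Assumptions 1, 3, 5b and 7, there is a constant $c>0$ with the following property. For each $r\in(0,1]$, with probability tending to one, the MLE exists, $\|\hat\theta_K-\theta^*\|<r$, and $\lmin(H_K)\ge cK$.
\end{lemma}

\begin{proof}
Let $w>0$ be the minimum of $\sigma'(\theta_i-\theta_j)$ over all pairs and all $\theta$ with $\|\theta-\theta^*\|\le1$, and put $c=wNp_{\min}/2$. For $v\in\Cs$ we have $\sum_{i<j}(v_i-v_j)^2=N\|v\|^2$. Hence, by Assumption 5b, with probability tending to one,
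\begin{equation}\label{eq:curvature}
v^\top\Js_K(\theta)v\ge w\sum_{i<j}k_{ij}(K)(v_i-v_j)^2\ge cK\|v\|^2
\qquad\text{for all } v\in\Cs,\ \|\theta-\theta^*\|\le1 .
\end{equation}
By Assumption 3, the summands of $S_K=\nabla\ell_K(\theta^*)$ are martingale differences, so they are orthogonal and $\Ex\|S_K\|^2\le2K$. Thus $\|S_K\|<crK$ with probability tending to one. When this and~\eqref{eq:curvature} both hold, every $v\in\Cs$ with $\|v\|=r$ satisfies
\[
v^\top\nabla\ell_K(\theta^*+v)=v^\top S_K-\int_0^1v^\top\Js_K(\theta^*+sv)\,v\,ds\le r\|S_K\|-cKr^2<0 .
\]
So the maximum of $\ell_K$ over the ball $\|\theta-\theta^*\|\le r$ is attained at an interior point, where the gradient vanishes. By~\eqref{eq:curvature}, $\lmin(\Js_K)\ge cK$ at this point. Since $\ell_K$ is concave, the point is its unique global maximiser.
\end{proof}

\subsection{Main theorem}

\begin{theorem}
\textup{\textbf{Posterior consistency, contraction and normality}~\cite{source}.}
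Under Assumptions 1--4, 5b, 6 and 7, the following limits hold in $P_{\theta^*}$-probability.
\begin{enumerate}
    \item[(i)] For every $\varepsilon>0$, $\ \Pi_K(\|\theta-\theta^*\|>\varepsilon)\to0$.
    \item[(ii)] For every sequence $M_K\to\infty$, $\ \Pi_K(\|\theta-\hat\theta_K\|>M_K/\sqrt K)\to0$.
    \item[(iii)] If Assumption 5c also holds, then
    \[
    \sup_{B\in\mathcal{B}(\Cs)}\Bigl|\Pi_K\bigl\{\sqrt K(\theta-\hat\theta_K)\in B\bigr\}-\Nc\bigl(0,\bar I(\theta^*)^{-1}\bigr)(B)\Bigr|\to0 .
    \]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mle}, $\hat\theta_K\to\theta^*$ in probability, so $R_K=O_P(1)$. We may also work on the event that the MLE exists and $\lmin(H_K)\ge cK$. Lemmas~\ref{lem:score} and~\ref{lem:linear} then give
\begin{equation}\label{eq:main}
D_K:=\TV\bigl(\Pi_K,\Nc(\hat\theta_K,H_K^{-1})\bigr)\le\frac{R_K}{\sqrt{\lmin(H_K)}}=O_P(K^{-1/2}).
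\end{equation}
Applying Chebyshev's inequality to this Gaussian,
\[
\Pi_K\bigl(\|\theta-\hat\theta_K\|>M_K/\sqrt K\bigr)\le D_K+\frac{N-1}{cM_K^2}\to0 .
\]
This is (ii). Taking $M_K=\varepsilon\sqrt K/2$ and using $\hat\theta_K\to\theta^*$ gives (i).

For (iii), write $\bar I=\bar I(\theta^*)$ and $A_K=H_K/K$. Since $\sigma'$ is $1$-Lipschitz, the operator norm of $A_K-\Js_K(\theta^*)/K$ is at most $2\sqrt2\,\|\hat\theta_K-\theta^*\|$. So $A_K\to\bar I$ in probability by Assumption 5c. The bijection $\theta\mapsto\sqrt K(\theta-\hat\theta_K)$ preserves total variation distance and sends the Gaussian in~\eqref{eq:main} to $\Nc(0,A_K^{-1})$. The supremum in (iii) is therefore at most
\[
D_K+\TV\bigl(\Nc(0,\bar I^{-1}),\Nc(0,A_K^{-1})\bigr)\le D_K+c^{-1/2}\,\|A_K-\bar I\|\;\Ex\|Z\|\to0,
\]
where $Z\sim\Nc(0,\bar I^{-1})$ and we applied Lemma~\ref{lem:score} to the density of $Z$, with $a=0$ and $H=A_K$.
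\end{proof}

\subsection{Corollary}
The ranking corollary of~\cite{source} also follows. Its second part no longer requires Assumption 5c.

\begin{corollary}\label{cor:rank}
\textup{\textbf{Ranking consistency}.}
Under Assumptions 1--4, 5b, 6 and 7, the posterior probability of the true ranking tends to one in $P_{\theta^*}$-probability. Moreover, the posterior mean $m_K$ satisfies $\|m_K-\hat\theta_K\|=O_P(K^{-1})$, and it induces the true ranking with probability tending to one.
\end{corollary}

\begin{proof}
By Assumption 2, all points in some ball around $\theta^*$ induce the true ranking. The first claim thus follows from part (i) of the theorem. Since $\int\nabla p_K=0$,
\[
H_K(m_K-\hat\theta_K)=\int\bigl\{\nabla\log p_K(\theta)+H_K(\theta-\hat\theta_K)\bigr\}\,p_K(\theta)\,d\theta .
\]
By Lemmas~\ref{lem:linear} and~\ref{lem:mle}, $\|m_K-\hat\theta_K\|\le R_K/(cK)$ with probability tending to one. Hence $m_K\to\theta^*$ in probability, which gives the last claim.
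\end{proof}

\section{Discussions}\label{sec:discussion}

\subsection{Comparison with earlier proofs}
The theorem is centred at the MLE, so any proof needs a statement like Lemma~\ref{lem:mle}. Our proof of that lemma is the usual concavity argument (compare~\cite[Lemma~2]{hjort}). The simplification lies in the treatment of the posterior, which Table~\ref{tab:compare} summarises.

\begin{table}[ht]
\centering
\small
\caption{How each route treats the posterior distribution.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Step & Original proof~\cite{source} & Convexity~\cite{hjort, brunel} & This paper\\
\midrule
Approximation & LAN, on bounded sets & Quadratic, on bounded sets & \eqref{eq:pointwise}, on all of $\Cs$\\
Tail control & Sieve and tightness & Exponential envelope & Not needed\\
Normalisation & Prior mass and local limit & Limit of the denominator & Not needed\\
Final step & LAN-to-BvM argument & Limit under the integral & Lemma~\ref{lem:score}\\
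Error bound & $o_P(1)$ & $o_P(1)$ & Explicit, \eqref{eq:main}\\
\bottomrule
\end{tabular}
\end{table}

The saving comes from the form of~\eqref{eq:scalar}. Taylor's theorem would bound its left side by a multiple of $z^2$. One would then need to prove that the posterior second moment about $\hat\theta_K$ is small, which is itself a contraction result. The right side of~\eqref{eq:scalar} is also of order $z^2$ near zero, but it sums to $-u^\top\nabla\ell_K(\theta)$. Once the prior term is included, the posterior mean of this quantity is $N-1$ for every data set. Concentration of the posterior is therefore a consequence of the argument and is never an input to it.

\subsection{Scope of the argument}
Assumption 5b was used only to obtain~\eqref{eq:curvature}. The proof is unchanged if $\lmin(\sum_{t\le K}x_tx_t^\top)$ is at least a positive constant times $K$ with probability tending to one. For example, a greedy rule may ignore some pairs altogether, provided that the pairs of a fixed connected graph on the $N$ items each keep a positive share of the comparisons.

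The convexity methods apply to more general likelihoods and priors than ours, since Lemma~\ref{lem:linear} uses both the logistic link and the Gaussian prior. These are the hypotheses of the theorem in~\cite{source}. The hierarchical prior used in the implementation of that paper lies outside Assumption 6, and we do not treat it here.

\section{Conclusions}\label{sec:conclusions}
We have proved the convergence theorem of Jayasinghe et al.\ in full from the single estimate~\eqref{eq:main}. The inequality in~\eqref{eq:main} holds for each data set separately, so adaptive pair selection matters only through the location of the MLE and the growth of the information. Consistency and contraction at rate $K^{-1/2}$ follow from Assumption 5b, and Assumption 5c serves only to identify the limiting covariance.

\begin{thebibliography}{99}

\bibitem{bach2010} F. Bach (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4:384--414.

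\bibitem{bach2014} F. Bach (2014). Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. \emph{Journal of Machine Learning Research}, 15:595--627.

\bibitem{bradley} R. A. Bradley and M. E. Terry (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39:324--345.

\bibitem{brunel} V.-E. Brunel (2026). Bernstein-von Mises theorem for log-concave posteriors. arXiv:2602.10256.

\bibitem{crain} B. R. Crain and R. L. Morgan (1975). Asymptotic normality of the posterior distribution for exponential models. \emph{Annals of Statistics}, 3:223--227.

\bibitem{du} K. Du, Y. Nair and L. Janson (2025). Bernstein-von Mises for adaptively collected data. arXiv:2511.06639.

\bibitem{fischer} A. Fischer, R. E. Gaunt, G. Reinert and Y. Swan (2023). Normal approximation for the posterior in exponential families. arXiv:2209.08806, version of April 2023.

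\bibitem{he} M. He, P. Liu and W. W. Sun (2026). Bayesian active ranking from pairwise comparisons: a unified framework for LLM leaderboards. arXiv:2612.36136.

\bibitem{hjort} N. L. Hjort and D. Pollard (1993). Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.

\bibitem{huggins} J. H. Huggins, T. Campbell, M. Kasprzak and T. Broderick (2018). Practical bounds on the error of Bayesian posterior approximations: a nonasymptotic approach. arXiv:1809.09505.

\bibitem{source} S. Jayasinghe, S. Walton, A. Rahat, A. Gray and C. Wheadon (2026). Alternative strategies for active learning with Bayesian Bradley Terry model. arXiv:2610.29416.

\bibitem{kasprzak} M. J. Kasprzak, R. Giordano and T. Broderick (2022). How good is your Laplace approximation of the Bayesian posterior? Finite-sample computable error bounds for a variety of useful divergences. arXiv:2209.14992.

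\bibitem{katsevich} A. Katsevich (2023). Improved dimension dependence in the Bernstein von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

\bibitem{miller} J. W. Miller (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. \emph{Journal of Machine Learning Research}, 22(168):1--53.

\bibitem{pisier} G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, pages 167--241. Springer.

\bibitem{pollitt} A. Pollitt (2012). The method of adaptive comparative judgement. \emph{Assessment in Education: Principles, Policy \& Practice}, 19:281--300.

\bibitem{vaart} A. W. van der Vaart (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem{weng} R. C. Weng and W.-C. Tsai (2008). Asymptotic posterior normality for multiparameter problems. \emph{Journal of Statistical Planning and Inference}, 138:4068--4080.

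\end{thebibliography}

\end{document}
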